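\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,lmodern}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
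\renewcommand{\phi}{\varphi}

\begin{document}

\title{The overfitting phase of infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what least squares infinitesimal gradient boosting does on a large noisy sample when it runs for a very long time, or forever. The dimension $p\geq2$, the tree depth $d\geq2$ and the softmax parameters are fixed, and the regression function has interactions of order at most $d$. With $n$ observations, overfitting begins at time $n^2/(\log n)^{d+\min(d,p)-2}$. From then on, the prediction at a test point is asymptotically Gaussian around the regression function, with a variance that we compute from a nonlinear integral equation. The final cost of overfitting depends sharply on the depth. If $d\geq p$, the risk away from the boundary converges to exactly twice the Bayes risk, for every design density. If $d<p$, noise is carried between distant regions of the covariate space. For homoscedastic noise the factor is then always larger than two, and a suitable design density makes it arbitrarily large.
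\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, softmax regression tree, overfitting, early stopping, random kernel matrices.

\noindent\textbf{MSC 2020 subject classifications:} primary 62G20; secondary 62G08, 60B20, 60F05.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

Gradient boosting \citep{F01} predicts a response from $p$ covariates by a sum of shallow regression trees. Each tree is fitted to the residuals left by the previous ones and is multiplied by a small learning rate. Consistency theory requires the procedure to be stopped early \citep{ZY05}. Yet the test error often deteriorates only slowly and moderately when this advice is ignored \citep{BY03,MW08,WOBM17}. \citet{MW08} also observed that very shallow trees may overfit more than deeper ones, even when they suffice to represent the target. This raises three questions. When does overfitting start? How much does it cost? How does the cost depend on the depth?

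\citet{DD24a} built a model in which these questions can be asked precisely. They showed that boosting with softmax trees converges to the solution of a nonlinear differential equation as the learning rate vanishes, and that the training error of this solution tends to zero. \citet{DD24b} let the sample size $n$ grow on bounded time intervals. They point out that the large sample and long time limits do not commute, and ask how fast time may grow with $n$. Gaussian fluctuations are studied by \citet{DD26}, and the relation between tree ensembles and kernels by \citet{UBP23} and \citet{DDD25}. Overfitted boosting has been analyzed for linear models in high dimension \citep{SLL26}. For trees in a fixed dimension $p\geq2$, we know of no published result that gives the limiting risk.

The closest quantitative picture comes from kernel interpolation. Using a non-rigorous formula that treats eigenfunctions as independent Gaussian variables, \citet{M22} predict that eigenvalues decaying like $j^{-\alpha}$ lead to $\alpha$ times the Bayes risk. Rigorous results in fixed dimension include lower bounds \citep{RZ19,HHLS23} and upper bounds that grow with $n$ \citep{BS24}. Sharp deterministic equivalents are known under concentration assumptions on the eigenfunctions \citep{MS24}.

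The present paper answers the three questions for infinitesimal gradient boosting. The kernel attached to the trees has $\alpha=2$, up to logarithms, at every depth. The predicted factor two turns out to be correct when $d\geq p$. When $d<p$, which is the usual situation in practice, it is wrong for every design and can be wrong by an arbitrary factor.

The proof rests on the following observation. Near the interpolation threshold, a point interacts with the sample through boxes of about $(\log n)^{\min(d,p)-1}$ different dyadic shapes. This number diverges, so no single observation has a visible influence. We exploit this with a martingale that replaces white noise by observations, one at a time. The construction is inspired by the method of characteristics for random matrices \citep{vSW19}. Self-consistent equations with a position-dependent effective noise appear heuristically in \citet{MO02}.

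The results have limitations. They concern the squared loss and fixed softmax parameters, so greedy trees are not covered, and neither are stumps. When $d<p$, the regression function must be representable by trees of depth $d$. The limit law holds on the whole cube, but convergence of the mean squared error is proved only on compact subsets of its interior. Finally, the small parameter in the proofs is $1/\log n$, and we give no rate of convergence.

The rest of this section states the model and the results. Section~\ref{sec:kernel} studies the tree kernel, and Section~\ref{sec:interp} the associated interpolation weights. Section~\ref{sec:boost} relates these weights to the nonlinear dynamics. Proofs are collected in Section~\ref{sec:proofs}.

\subsection{Infinitesimal gradient boosting}

Let $(X_i,Y_i)_{1\leq i\leq n}$ be independent copies of $(X,Y)\in[0,1]^p\times\R$, where $Y=F^*(X)+\epsilon$. We write $\mu$ for the law of $X$, $\mu_n$ for the empirical law, $\|\cdot\|_n$ for the norm of $L^2(\mu_n)$ and $n(A)=n\mu_n(A)$.

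A tree of depth $d$ is described by a splitting scheme $\xi$, which assigns to each internal node a coordinate and a relative threshold in $(0,1)$. Under $P_0$ these are independent and uniform. For $r\in\R^n$, let $\bar r(A)$ be the mean of the $r_i$ with $X_i\in A$, or $0$ if there is none. The fitted tree is $T_\xi r=\sum_A\bar r(A)\1_A$, where $A$ ranges over the leaves. A split $A=A_0\cup A_1$ has score
\[
\Delta=\mu_n(A_0)(\bar r(A_0)-\bar r(A))^2+\mu_n(A_1)(\bar r(A_1)-\bar r(A))^2 .
\]
At each node, a softmax tree draws $K$ uniform proposals and keeps one with probability proportional to $e^{\beta\Delta}$. By \citet[Proposition~2.1]{DD24a}, its splitting scheme has $P_0$-density
\begin{equation}\label{eq:density}
\phi_r(\xi)=\E\prod_v\frac{e^{\beta\Delta_v^1}}{K^{-1}\sum_{i=1}^Ke^{\beta\Delta_v^i}} .
\end{equation}
Here $\Delta^1_v$ is the score of the split of $\xi$ at the internal node $v$. The expectation is over the scores $\Delta_v^2,\dots,\Delta_v^K$ of independent uniform splits of the same node.

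Infinitesimal gradient boosting for the squared loss is the solution of
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}\hat F_t=\int T_\xi r_t\;\phi_{r_t}(\xi)\,P_0(\rmd\xi),\qquad r_t=(Y_i-\hat F_t(X_i))_{i\leq n},\qquad \hat F_0=\bar Y .
\end{equation}
It is the limit, as $\lambda\to0$, of gradient boosting with learning rate $\lambda$ and $[t/\lambda]$ trees \citep[Theorem~1.9]{DD24a}. As $t\to\infty$, it converges uniformly to a function $\hat F_\infty$ that interpolates the sample (Proposition~\ref{prop:linear}).

Throughout, $k=\min(d,p)$, the letter $J$ denotes a subset of $\{1,\dots,p\}$ with $k$ elements, and $x_J=(x_j)_{j\in J}$.

\begin{assumption}\label{ass}
The parameters $p\geq2$, $d\geq2$, $K\geq1$ and $\beta\in[0,\infty)$ are fixed, and:
\begin{enumerate}[label=$(A\arabic*)$]
\item $\mu$ has a continuous positive density $\rho$ on $[0,1]^p$;
\item $\E[e^{u\epsilon}\mid X]\leq e^{Cu^2}$ for some $C$ and all $u\in\R$;
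\item $F^*(x)=\sum_JF_J(x_J)$, with each $F_J$ in the Sobolev space $H^s$ for some $s>0$.
\end{enumerate}
\end{assumption}

This assumption is in force everywhere. We put $\sigma^2(x)=\E[\epsilon^2\mid X=x]$. The smoothness in $(A3)$ allows H\"older functions and indicators of sets with Lipschitz boundary. The additive structure is no restriction when $d\geq p$.

\subsection{Main results}

The critical time is
\[
t_n^*=\frac{n^2}{(\log n)^{\gamma}},\qquad\gamma=d+k-2 .
\]
The limits are expressed through explicit positive functions $a_J(x_J)$, defined in~\eqref{eq:aJ}. When $d\leq p$ they are
\begin{equation}\label{eq:aJ-simple}
a_J(x_J)=\frac{\pi^{1-d}}{2(d-1)!}\Big(\frac{d!}{p^d}\sum_A\frac1{\mu(A)}\Big)^{1/2},
\end{equation}
where $A$ ranges over the $2^d$ boxes cut out by the hyperplanes $y_j=x_j$, $j\in J$. For a continuous function $\eta\geq0$ on $[0,1]^p$, consider the equation
\begin{equation}\label{eq:q}
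q^\eta(x)=\sum_Jq_J^\eta(x_J),\qquad q_J^\eta(x_J)=a_J(x_J)\Big(\int\frac{\rho}{\eta+q^\eta}\,\rmd x_{J^c}\Big)^{-1/2}
\end{equation}
on $(0,1)^p$. There is no integration if $J^c$ is empty. By Proposition~\ref{prop:fixed}, it has a unique continuous solution comparable to $\sum_Ja_J^2$. We write $q=q^0$ and $q_J=q_J^0$.

Two objects are derived from~\eqref{eq:q}. The first is the Markov operator
\[
\cP f(x)=\sum_J\frac{q_J(x_J)}{q(x)}\;\frac{\int f\,(\rho/q)\,\rmd x_{J^c}}{\int(\rho/q)\,\rmd x_{J^c}} ,
\]
which selects $k$ coordinates and resamples the others. The second is the finite measure $\pi_x$ on $(0,\infty)$ characterized by
\begin{equation}\label{eq:pi}
q^\eta(x)=q(x)+\int\frac{\eta\kappa}{\eta+\kappa}\,\pi_x(\rmd\kappa)\qquad\text{for all constants }\eta>0 .
\end{equation}
It exists for almost every $x$ by Proposition~\ref{prop:weights}. We set
\begin{equation}\label{eq:v}
v_0=0,\qquad v_\tau(x)=\sigma^2\int(1-e^{-\tau\kappa})^2\,\pi_x(\rmd\kappa),\qquad v_\infty=q\sum_{l\geq1}2^{-l}\,\cP^l\Big(\frac{\sigma^2}q\Big),
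\end{equation}
where the middle formula is used for $0<\tau<\infty$ and constant $\sigma^2$.

\begin{theorem}\label{thm:law}
Let $t_n\in(0,\infty]$ satisfy $t_n\to\infty$ and $t_n/t_n^*\to\tau\in[0,\infty]$. If $0<\tau<\infty$, suppose that $\sigma^2$ is constant.
\begin{enumerate}[(i)]
\item The conditional law of $(X,Y,\hat F_{t_n}(X))$ given the sample converges weakly, in probability, to the law of
\[
\big(X,\;Y,\;F^*(X)+\sqrt{v_\tau(X)}\,Z\big),
\]
where $Z$ is standard Gaussian and independent of $(X,Y)$.
\item For every compact set $Q\subset(0,1)^p$,
\[
\int_Q(\hat F_{t_n}-F^*)^2\,\rmd\mu\longrightarrow\int_Qv_\tau\,\rmd\mu\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

The choice $t_n=\infty$ is allowed, and the limit does not involve $\beta$ or $K$. For constant $\sigma^2>0$, the variance $v_\tau$ increases strictly from $0$ to $v_\infty$. Hence a diverging sequence of stopping times is consistent in $L^2(Q)$, for all $Q$, if and only if $t_n=o(t_n^*)$.

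The second result describes the role of the depth.

\begin{theorem}\label{thm:depth}\leavevmode
\begin{enumerate}[(i)]
\item If $d\geq p$, then $v_\infty(x)=\sigma^2(x)$. Thus, for every compact $Q\subset(0,1)^p$,
\[
\E\big[(Y-\hat F_\infty(X))^2\1_Q(X)\;\big|\;\textup{sample}\big]\longrightarrow2\,\E\big[(Y-F^*(X))^2\1_Q(X)\big]
\]
in probability. For constant $\sigma^2$, the whole overfitting curve is
\[
v_\tau(x)=\frac{\sigma^2}{2\pi}\int_0^4\big(1-e^{-\tau q(x)/u}\big)^2\sqrt{\frac{4-u}u}\,\rmd u .
\]
\item If $d<p$ and $\sigma^2>0$ is constant, then $\int v_\infty\,\rmd\mu>\sigma^2$. Moreover, for every $M$ there is a density satisfying $(A1)$ for which
\[
\int_{[1/4,3/4]^p}v_\infty\,\rmd\mu\geq M\sigma^2 .
\]
\end{enumerate}
\end{theorem}

So trees of depth at least $p$, boosted forever, have the asymptotic risk of the nearest neighbor rule \citep{C68}. Shallower trees do strictly worse, even for $F^*=0$. This is in line with the experiments of \citet{MW08}.

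\begin{example}[classification]
Let $Y\in\{-1,1\}$ and $d\geq p$, and classify with the sign of $\hat F_\infty$. The excess misclassification probability converges to
\[
\E\Big[|F^*(X)|\;\1\big\{Z\sqrt{1-F^*(X)^2}>|F^*(X)|\big\}\Big].
\]
If deterministic labels are flipped with probability $e<1/2$, this is at most $\exp(-(1-2e)^2/(8e))$. For the nearest neighbor rule it is $e(1-2e)$. Boosting fits every wrong label, but at low noise the resulting classification cost is exponentially small.
\end{example}

\begin{remark}
The restriction on $p$ and $d$ cannot simply be dropped. If $p=d=1$, the right-hand side of~\eqref{eq:ode} is affine between consecutive observations. Then $\hat F_\infty$ is the piecewise linear interpolant, whose limit law is not Gaussian in general and has variance $2\sigma^2/3$.
\end{remark}

\section{Properties of the tree kernel}\label{sec:kernel}

We use the notation
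\[
L=\log n,\qquad s_n=L^\gamma/n=n/t_n^*,\qquad Q=Q_1^p,\quad Q_1=[\delta_0,1-\delta_0].
\]
Constants $c,C>0$ may depend on the model and on $Q$, but not on $n$, which is taken large. The volume of a box is $|A|$, and $|w|$ is the Euclidean norm of a vector. Kernels are positive semidefinite, $g\preceq g'$ means that $g'-g$ is a kernel, and $f^{\otimes2}(x,y)=f(x)\overline{f(y)}$.

\subsection{The distribution of the leaves}

Let $\nu$ be the intensity measure of the leaves under $P_0$. Let $\nu_m$ be the same measure in dimension one and depth $m$. Counting the splits in each direction along a branch gives
\begin{equation}\label{eq:nu}
\nu=\sum_{m_1+\dots+m_p=d}\binom d{m_1,\dots,m_p}p^{-d}\;\nu_{m_1}\otimes\dots\otimes\nu_{m_p}.
\end{equation}
The sample and population tree kernels \citep[compare][]{UBP23,DDD25} are
\[
G_n=\int\frac n{n(A)\vee1}\,\1_A^{\otimes2}\,\nu(\rmd A),\qquad G=\int\frac1{\mu(A)}\,\1_A^{\otimes2}\,\nu(\rmd A).
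\]
The kernel $G$ has feature map $\Phi(x)=(\1_A(x)\mu(A)^{-1/2})_A\in L^2(\nu)$.

For $m\geq1$, the intervals $[0,\ell)$ and $[1-\ell,1]$ have $\nu_m$-density $\log^{m-1}(1/\ell)/(m-1)!$ in $\ell$. We denote by $g_m(a,b)$ the density of the intervals $[a,b)$ with $0<a<b<1$.

Let $D_0$ be the mean on $Q_1$, and let $D_j$, $j\geq1$, be the dyadic martingale differences on $Q_1$. For $j\in\mathbb N^p$, put $D_j=D_{j_1}\otimes\dots\otimes D_{j_p}$ and $|j|=\sum_ij_i$.

\begin{lemma}\label{lem:leaves}\leavevmode
\begin{enumerate}[(i)]
\item Let $m\geq2$ and $\ell=b-a$. Then $g_m(a,b)\leq C(1+\log(1/\ell))^{m-2}(\frac1b+\frac1{1-a})$, and $g_m(a,b)\geq c\log^{m-2}(1/\ell)$ for small $\ell$. As $\ell\to0$, locally uniformly in $a\in(0,1)$,
\[
g_m(a,b)\sim\frac{(2\log(1/\ell))^{m-2}}{(m-2)!\,a(1-a)} .
\]
\item For $x\in Q$ and $u\leq1/2$, we have $\nu(A\ni x,\,|A|\leq u)\leq Cu^2\log^{d-2}(1/u)$.
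\item For $m\geq1$ and $j,l\geq0$,
\begin{gather*}
\sup_{x\in Q_1}\int(D_j\1_I(x))^2\,\frac{\nu_m(\rmd I)}{|I|}\leq C2^{-j}(1+j)^{m-1},\\
\sum_{j\in\mathbb N^p,\,|j|=l}\ \sup_{x\in Q}\|D_j\Phi(x)\|^2\leq C2^{-l}(1+l)^{d-1}.
\end{gather*}
\end{enumerate}
\end{lemma}

\subsection{A periodic model}

Let $m$ be a multi-index in~\eqref{eq:nu} with support $J$. Given $x_J$, consider the flat boxes $B$ of points $y\in[0,1]^p$ such that $y_j=x_j$ when $m_j\geq2$, and $y_j$ lies on a prescribed side of $x_j$ when $m_j=1$. Let $\rho(B)$ be the integral of $\rho$ over the non-fixed coordinates of $B$, or its value if $B$ is a point. Define
\begin{equation}\label{eq:aJ}
\begin{aligned}
\Lambda_J(x_J;u)&=\sum_{m:\ \mathrm{supp}\,m=J}\binom dmp^{-d}\sum_B\frac1{\rho(B)}\prod_{j:\,m_j\geq2}\frac{(2u_j)^{m_j-1}}{(m_j-1)!\,x_j(1-x_j)},\\
a_J(x_J)&=\frac{\pi^{1-k}}2\int_{\mathcal U}\sqrt{\Lambda_J(x_J;u)}\,\rmd u .
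\end{aligned}
\end{equation}
Here $\mathcal U=\{u\in\R_+^J:\sum_ju_j=1\}$ carries the Lebesgue measure in $k-1$ of its coordinates. The polynomial $\Lambda_J(x_J;\cdot)$ is homogeneous of degree $d-k$. The function $a_J$ is continuous on $(0,1)^J$, and
\begin{equation}\label{eq:aJ-order}
a_J(x_J)^2\asymp\prod_{j\in J}\frac1{x_j(1-x_j)} .
\end{equation}

Divide $Q_1$ into dyadic cells of length $h$. For a product of cells $S\subset Q_1^J$ with center $x_S$, and for $\omega\in(\mathbb Z\setminus\{0\})^J$, put
\[
e_{J,S,\omega}(x)=\1_Q(x)\1_S(x_J)e^{2\pi\mathrm i\,\omega\cdot x_J/h},\qquad
\lambda_{J,S,\omega}=\frac{h^k\Lambda_J(x_S;(\log|\omega_j|)_j)}{\prod_{j\in J}(2\pi\omega_j)^2}.
\]
The model kernel is $G^h=\sum_{J,S,\omega}\lambda_{J,S,\omega}\,e_{J,S,\omega}^{\otimes2}$. A kernel $R$ on $Q$ is called \emph{negligible} if $R\preceq R_n'+R_n''$ for kernels $R_n'$ of rank $o(n)$ and $R_n''$ with $\int_QR_n''(x,x)\,\rmd x=o(s_n)$.

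\begin{proposition}\label{prop:model}
For every $\delta>0$ and all small enough $h$, there is a negligible kernel $R$ such that $G\preceq e^\delta G^h+R$ and $G^h\preceq e^\delta G+R$ on $Q$.
\end{proposition}

The first two statements below are spectral asymptotics of a type familiar for tensor product processes \citep{KNN08}. The third expresses the fact that many shapes contribute, and it is false for $k=1$.

\begin{proposition}\label{prop:weyl}
Fix $h,J,S$ and $\Theta>0$. Write $\lambda_\omega=\lambda_{J,S,\omega}$, $c_\omega=\lambda_\omega/(s_n+n\Theta\lambda_\omega)$ and $c_*=a_J(x_S)(\Theta/h^k)^{-1/2}$. Then, for every $u>0$,
\begin{gather*}
\sum_\omega c_\omega\to c_*,\qquad\frac1n\#\{\omega:n\Theta\lambda_\omega\geq us_n\}\to\frac{2\Theta c_*}{\pi\sqrt u},\\
n\int_{[0,1]^J}\Big|\sum_\omega c_\omega e^{2\pi\mathrm i\,\omega\cdot z}\Big|^4\rmd z\to0 .
\end{gather*}
\end{proposition}

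\subsection{The fixed point equation}

\begin{proposition}\label{prop:fixed}
Equation~\eqref{eq:q} has a unique continuous solution with $q^\eta\asymp\sum_Ja_J^2$, and this solution satisfies $q_J^\eta\asymp a_J^2$. The map $\eta\mapsto q^\eta/q$ is continuously differentiable for the uniform norms. The derivative $\cV^\eta f=\frac{\rmd}{\rmd t}q^{\eta+tf}|_{t=0}$ satisfies
\begin{equation}\label{eq:V0}
\cV^0f=q\sum_{l\geq1}2^{-l}\cP^l(f/q),
\end{equation}
and $\cP$ is reversible with respect to $\mu$. For constant $\eta$, we have $q^\eta\leq Cq\sqrt{1+\eta}$.
\end{proposition}

We use~\eqref{eq:V0} to define $\cV^0f$ for all bounded measurable $f$, so that $v_\infty=\cV^0\sigma^2$. The results of this section are proved in Section~\ref{sec:proofs-kernel}.

\section{Interpolation with the tree kernel}\label{sec:interp}

\subsection{A priori estimates}

Let $H_n$ be the reproducing kernel Hilbert space of $G_n$. Put
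\[
\bG=s_n^{-1}(G_n(X_i,X_j))_{i,j\leq n},\qquad w^\eta(x)=(\bG+\eta I)^{-1}\big(s_n^{-1}G_n(x,X_i)\big)_{i\leq n}
\]
for constant $\eta\geq0$, and $w=w^0$. The interpolant of $y\in\R^n$ with least norm in $H_n$ is $\Pi y(x)=w(x)\cdot y$, and $s_n\|\Pi y\|_{H_n}^2=y\cdot\bG^{-1}y$.

\begin{proposition}\label{prop:apriori}
The matrix $\bG$ is almost surely invertible. There are events $\Omega_n$, depending only on $Q$ and $X_1,\dots,X_n$, with $\P(\Omega_n)\to1$ and the following properties.
\begin{enumerate}[(i)]
\item On $\Omega_n$, we have $\bG\succeq cL^{-\gamma-1}I$.
\item On $\Omega_n$, for all $f\in H_n$ and $y\in\R^n$,
\[
\int_Qf^2\,\rmd\mu\leq2\|f\|_n^2+n^{-2}L^C\|f\|_{H_n}^2,\qquad\int_Q(\Pi y)^2\,\rmd\mu\leq L^C\|y\|_n^2 .
\]
\item For $T\geq1$, the number $N_T$ of eigenvalues of $\bG$ in $(0,1/T]$ satisfies $\E[\1_{\Omega_n}N_T]\leq CnT^{-12}$.
\end{enumerate}
\end{proposition}

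The next statement has no logarithmic loss. It allows us to work with a positive ridge $\eta$. From now on, $X_0$ is an independent test point with law $\mu$.

\begin{proposition}\label{prop:ridgeless}
We have $\lim_{\eta\to0}\sup_n\E\big[\1_{\Omega_n}\int_Q|w-w^\eta|^2\,\rmd\mu\big]=0$. The variables $\1_{\Omega_n}\1_Q(X_0)|w(X_0)|^2$ are uniformly integrable.
\end{proposition}

\subsection{Replacing white noise by observations}

Let $g$ be a kernel with Hilbert norm $\|\cdot\|_g$, and let $\chi$ be a finite positive measure. We denote by $g[\chi]$ the reproducing kernel of the norm $(\|f\|_g^2+\int f^2\rmd\chi)^{1/2}$. It is the conditional covariance of a Gaussian process with covariance $g$, observed with precision $\chi$. We use the standard identities
\begin{gather}
g[\chi]\preceq g,\qquad g[\chi][\chi']=g[\chi+\chi'],\qquad g-g[\chi]=\int g[\chi](\cdot,z)\,g(z,\cdot)\,\chi(\rmd z),\label{eq:resolvent}\\
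g\Big[\sum_i\frac{\delta_{X_i}}{\eta_i}\Big]\langle u\rangle=\min_{z\in\R^n}\Big\{g\langle u-z\rangle+\sum_i\eta_iz_i^2\Big\}.\label{eq:variational}
\end{gather}
Here $g\langle u\rangle=\iint g\,\rmd u\,\rmd u$ for a signed measure $u$, and $z$ is identified with $\sum_iz_i\delta_{X_i}$.

\begin{proposition}\label{prop:flow}
Let $X_0,\dots,X_n$ be independent with a common law $\tilde\mu$. Let $\tilde\eta\geq c$ and $\tilde q\geq0$ be bounded functions, and put $\theta=1/(\tilde\eta+\tilde q)$. Let $g=g_n$ be kernels with $\sup_xg(x,x)\leq C$ and with operator norm at most $C/n$ on $L^2(\tilde\mu)$. Suppose that $\Gamma_0=g[n\theta\tilde\mu]$ satisfies
\[
\int(\Gamma_0(x,x)-\tilde q(x))^2\,\tilde\mu(\rmd x)+n\iint\Gamma_0(x,y)^4\,\tilde\mu(\rmd x)\tilde\mu(\rmd y)\longrightarrow0 .
\]
Then the inverse $M$ of the matrix $(g(X_i,X_j)+\tilde\eta(X_i)\1_{i=j})_{0\leq i,j\leq n}$ satisfies $M_{00}\to\theta(X_0)$ and $\max_{i\geq1}|M_{0i}|\to0$ in probability.
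\end{proposition}

\subsection{Asymptotics of the weights}

Applying Proposition~\ref{prop:flow} to the periodic model leads to the following result.

\begin{proposition}\label{prop:weights}
For almost every $x$, a finite measure $\pi_x$ on $(0,\infty)$ satisfies~\eqref{eq:pi}, and its total mass is $\cV^01(x)$. For every continuous function $\psi$ on $[0,\infty]$, in probability,
\[
\max_i\big|(\psi(\bG)w(X_0))_i\big|\to0,\qquad|\psi(\bG)w(X_0)|^2\to\int\psi^2\,\rmd\pi_{X_0}.
\]
Moreover, $\sum_i\sigma^2(X_i)w_i(X_0)^2\to v_\infty(X_0)$ in probability.
\end{proposition}

The results of this section are proved in Section~\ref{sec:proofs-interp}.

\section{Boosting on long time scales}\label{sec:boost}

For $\beta>0$, Equation~\eqref{eq:ode} is nonlinear. A Lipschitz estimate is of no use over times of order $n^2$. We use instead that the nonlinearity is driven by the split scores, whose time integral is bounded by the initial training error.

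\begin{proposition}\label{prop:linear}
Almost surely, $\hat F_t$ converges uniformly, as $t\to\infty$, to an interpolant $\hat F_\infty$ of the sample. For every sequence $t_n\to\infty$ in $(0,\infty]$, with $\boldsymbol\epsilon=(\epsilon_i)_{i\leq n}$,
\[
\int_Q\Big(\hat F_{t_n}-F^*-\Pi\big(I-e^{-(t_n/t_n^*)\bG}\big)\boldsymbol\epsilon\Big)^2\rmd\mu\longrightarrow0\qquad\text{in probability.}
\]
\end{proposition}

Theorem~\ref{thm:law} follows from Propositions~\ref{prop:weights} and~\ref{prop:linear} and the central limit theorem. The details are in Section~\ref{sec:proofs-boost}.

\section{Proofs}\label{sec:proofs}

We rely on five known inequalities.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Relative deviations} \citep[Theorem~5.1]{BBL05}. For some $C_0$, with probability tending to one, every box satisfies
$\frac12\mu(A)-C_0L/n\leq\mu_n(A)\leq2\mu(A)+C_0L/n$.
\item \emph{Rudelson's inequality} \citep[Theorem~3.1]{RV07}. Let $\psi_i$ be i.i.d.\ vectors in a Hilbert space with $\|\psi_i\|\leq B$ and $\|\E\psi_1^{\otimes2}\|\leq1$. Then $\E\|n^{-1}\sum_i\psi_i^{\otimes2}-\E\psi_1^{\otimes2}\|\leq CB\sqrt{L/n}$, provided that this bound is below one.
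\item \emph{Rosenthal's inequality} \citep[Corollary~7.4]{MJCFT14}. For independent positive semidefinite matrices $Z_i$ and even $r$,
$\E\tr(\sum_iZ_i)^r\leq C_r(\tr(\sum_i\E Z_i)^r+\sum_i\E\tr Z_i^r)$.
\item \emph{The Hardy--Littlewood inequality} \citep[Chapter~XII]{Z59}, applied in each variable. On the torus, $\|f\|_4^4\leq C\sum_\omega|\hat f(\omega)|^4\prod_j(1+|\omega_j|)^2$.
\item \emph{Burkholder's inequality} \citep{B88}, followed by Minkowski's. Hilbert-valued martingale differences satisfy $\|\sum_jd_j\|_{L^4}^2\leq C\sum_j\|d_j\|_{L^4}^2$.
\end{enumerate}
We also use repeatedly that
\begin{equation}\label{eq:young}
(f+f')^{\otimes2}\preceq(1+\delta)f^{\otimes2}+(1+1/\delta)f'^{\otimes2},\qquad\delta>0 .
\end{equation}

\subsection{Proofs related to Section~\ref{sec:kernel}}\label{sec:proofs-kernel}

\begin{proof}[Proof of Lemma~\ref{lem:leaves}]
(i) An interval shares one endpoint with its parent, and the other endpoint is uniform in the parent. Hence $g_1=0$ and
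\begin{align*}
g_{m+1}(a,b)={}&\int_b^1\frac{g_m(a,b')}{b'-a}\,\rmd b'+\int_0^a\frac{g_m(a',b)}{b-a'}\,\rmd a'\\
&+\frac{\log^{m-1}(1/b)}{(m-1)!\,b}+\frac{\log^{m-1}(1/(1-a))}{(m-1)!\,(1-a)} .
\end{align*}
In particular $g_2=1/b+1/(1-a)$. The three claims follow by induction. For the upper bound, $g_2$ decreases when the interval grows, and each integration costs at most a factor $\log(1/\ell)$. For the lower bound, keep the parents of length in $[\ell,\sqrt\ell]$ on the side where there is room. For the equivalent, when $m\geq2$ each integral is asymptotic to $2^{m-2}\log^{m-1}(1/\ell)/((m-1)!\,a(1-a))$, and the last two terms stay bounded.

(ii) An interval that contains $x_j\in Q_1$ and touches $0$ or $1$ has length at least $\delta_0$. This covers $m\leq1$. For $m\geq2$, part (i) gives
\[
\nu_m(I\ni x_j,\ \ell<|I|\leq2\ell)\leq C\ell^2(1+\log(1/\ell))^{m-2}.
\]
Consider a term of~\eqref{eq:nu} with $k'\geq1$ indices $m_j\geq2$, and sum over dyadic side lengths. Its contribution is at most $Cu^2\log^{(k'-1)+(d-2k')}(1/u)$, and the exponent is at most $d-2$. Terms with $k'=0$ vanish for $u<\delta_0^p$.

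(iii) For $j\geq1$, the quantity $D_j\1_I(x)$ vanishes unless an endpoint of $I$ lies in the dyadic interval of generation $j-1$ containing $x$. For all $j$, it is at most $C\min(1,2^j|I|)$ in absolute value. Intervals touching $0$ or $1$ therefore contribute $O(2^{-j})$. By (i), the others contribute at most
\[
C2^{-j}\int_0^1\min(1,2^j\ell)^2(1+\log(1/\ell))^{m-2}\,\frac{\rmd\ell}\ell\leq C2^{-j}(1+j)^{m-1}.
\]
The second bound follows from~\eqref{eq:nu} and $\mu(A)\geq c|A|$. Indeed, a term with $k'$ nonzero $m_i$ involves $O((1+l)^{k'-1})$ indices $j$, and each contributes $O(2^{-l}(1+l)^{d-k'})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Say that a kernel $g$ on $Q_1$ has order $\alpha$ if $\tr(D_jgD_j)\leq C2^{-j}(1+j)^\alpha$ for all $j$. This property passes to smaller kernels. We need three examples.
\begin{itemize}
\item The kernel $\int\1_I^{\otimes2}\nu_m(\rmd I)/|I|$ has order $m-1$, by Lemma~\ref{lem:leaves}.
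\item The integral of $\1_I^{\otimes2}$ against a finite measure on unions of two intervals has order $0$.
\item A finite rank kernel spanned by functions that are Lipschitz on each cell has order $-1/2$, since its traces are $O(4^{-j})$.
\end{itemize}
Take a tensor product, over $k'$ coordinates, of kernels of orders $\alpha_j>-1$. Truncate its feature map to $|j|\leq l$. The truncation has rank $O(2^ll^{k'-1})$, and the remainder has trace $O(2^{-l}l^{\sum\alpha_j+k'-1})$. Choosing $2^l\asymp nL^{3/4-k'}$ shows that the product is negligible whenever
\begin{equation}\label{eq:negligible}
\textstyle\sum_j\alpha_j+2k'-2\leq\gamma-1/2 .
\end{equation}
For a term of~\eqref{eq:nu} with $k'$ nonzero $m_j$, the left-hand side is $d+k'-2$. Since $\mu(A)\asymp|A|$, the terms with $k'<k$ are negligible. A term with $k'=k$ becomes negligible as soon as the order of one factor is lowered by $1/2$.

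Fix $m$ with support $J$. We may thus discard the leaves for which some $m_j=1$ and the cut is outside $Q_1$, because that factor is constant on $Q_1$. We may also discard those for which some $m_j\geq2$ and the side $I_j$ is not inside a cell. Indeed, such a side either misses $Q_1$ or contains a grid point, and the intervals containing a grid point have finite mass for $\nu_{m_j}(\rmd I)/|I|$.

Group the remaining leaves by their cell $S=\prod_{j\in J}S_j$ and by the sides chosen when $m_j=1$. Let $\ell_j$ be the side lengths, and let $B$ be the corresponding flat box at $x=x_S$. By Lemma~\ref{lem:leaves}(i) and the continuity of $\rho$, the density of $\bigotimes_j\nu_{m_j}(\rmd A)/\mu(A)$ on the group is
\[
\frac{1+o(1)}{\rho(B)}\prod_{j:\,m_j\geq2}\frac{(2\log(1/\ell_j))^{m_j-2}}{(m_j-2)!\,x_j(1-x_j)\,\ell_j},
\]
uniformly as $h\to0$. Up to the factor $1+o(1)$, the kernel of the group is therefore a tensor product. We examine its factors.

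If $m_j=1$, the factor is $\int_{S_j}\1_{[0,b)}^{\otimes2}\,\rmd b$ or its mirror image. The function $\1_{[0,b)}(y)$ differs from the sawtooth $\1_{S_j}(y)(\{(y-b)/h\}-\frac12)$ by a function that is affine on each cell. The sawtooth yields the convolution kernel on the circle $S_j$ with Fourier coefficients $h/(2\pi\omega)^2$, $\omega\neq0$.

If $m_j\geq2$, view $S_j$ as a circle and add the arcs that wrap around, with the same density. They have finite total mass. Apart from the constant $1/(x_j(1-x_j))$, we obtain the convolution kernel with coefficients
\[
\int_0^h\frac{4h\sin^2(\pi\omega\ell/h)}{(2\pi\omega)^2}\,\frac{(2\log(1/\ell))^{m_j-2}}{(m_j-2)!\,\ell}\,\rmd\ell\ \sim\ \frac h{(2\pi\omega)^2}\,\frac{(2\log|\omega|)^{m_j-1}}{(m_j-1)!},\qquad|\omega|\to\infty .
\]

In both cases, using~\eqref{eq:young} in the first, the factor and its counterpart in $G^h$ dominate each other up to a constant arbitrarily close to one and an added kernel of order $m_j-3/2$. Tensor products preserve $\preceq$. After expansion, every term containing an added kernel satisfies~\eqref{eq:negligible}. Summing over the finitely many groups concludes the proof.
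\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weyl}]
Write $\Lambda=\Lambda_J(x_S;\cdot)$ and $\bar\omega=\prod_j|\omega_j|$. Let $\mathcal N(t)$ count the $\omega$ with $\bar\omega^2\leq t\Lambda((\log|\omega_j|)_j)$. We claim that
\begin{equation}\label{eq:count}
\mathcal N(t)\sim2^k\sqrt t\,\big(\tfrac12\log t\big)^{\gamma/2}\int_{\mathcal U}\sqrt\Lambda\,\rmd u .
\end{equation}
Every counted $\omega$ has $\bar\omega\leq R:=C\sqrt t\log^{(d-k)/2}t$. For fixed $\delta>0$ and large $t$, those with some $|\omega_j|\leq t^\delta$ number at most $C\delta R\log^{k-1}t$. This is a fraction $O(\delta)$ of the right-hand side. For the others, the count may be replaced by a volume. Substituting $|\omega_j|=e^{yu_j}$ turns the volume element into $2^ke^yy^{k-1}\rmd y\,\rmd u$ and the constraint into $e^y\leq\sqrt t\,y^{(d-k)/2}\sqrt{\Lambda(u)}$. Since $(d-k)/2+k-1=\gamma/2$, letting $\delta\to0$ gives~\eqref{eq:count}.

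Take $t=n\Theta h^k(2\pi)^{-2k}/s_n$. Then $\frac12\log t\sim L$, so $\mathcal N(t)/n\to2\Theta c_*/\pi$. The second statement concerns $\mathcal N(t/u)$ and follows at once. By dominated convergence,
\[
\sum_\omega c_\omega=\frac1{n\Theta}\int_0^\infty\frac{\mathcal N(ty)}{(1+y)^2}\,\rmd y\longrightarrow\frac{2c_*}\pi\int_0^\infty\frac{\sqrt y\,\rmd y}{(1+y)^2}=c_* .
\]
Finally, with $R_0=n/L^{k-1}$,
\[
c_\omega\leq\frac Cn\min\Big(1,\ \frac{R_0^2}{\bar\omega^2}\Big(\frac{\log(2\bar\omega)}L\Big)^{d-k}\Big).
\]
There are $O(R\log^{k-1}(2R))$ frequencies with $R\leq\bar\omega<2R$. Hence $\sum_\omega c_\omega^4\bar\omega^2\leq Cn^{-4}R_0^3L^{k-1}=Cn^{-1}L^{-2(k-1)}$, and (T4) gives the last statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\bar q=\sum_Ja_J^2\geq c$. We have $\bar q\geq a_J^2$, and~\eqref{eq:aJ-order} gives $\bar q\leq Ca_J^2$ when the coordinates outside $J$ lie in $[\frac14,\frac34]$. Hence $\int(\rho/\bar q)\,\rmd x_{J^c}\asymp a_J^{-2}$.

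Substituting $q^\eta=\bar qe^u$ therefore turns~\eqref{eq:q} into a fixed point equation $u=\Psi(\eta,u)$ for bounded continuous functions on $(0,1)^p$. Changing $u$ by at most $\delta$ changes $\log(\eta+\bar qe^u)$ by at most $\delta$. So $\Psi(\eta,\cdot)$ is a $\frac12$-contraction, which gives existence, uniqueness and $q_J^\eta\asymp a_J^2$.

The map $\Psi$ is composed of bounded linear maps and smooth pointwise operations, so the implicit function theorem applies. Differentiating~\eqref{eq:q} at $\eta=0$ gives
\begin{equation}\label{eq:V-equation}
\cV^0f=\tfrac12\,q\,\cP\big((f+\cV^0f)/q\big),
\end{equation}
and~\eqref{eq:V0} follows by iteration. Reversibility holds because
\[
\int f\,\cP f'\,\rmd\mu=\sum_J\int q_J\,\frac{\int f(\rho/q)\,\rmd x_{J^c}\int f'(\rho/q)\,\rmd x_{J^c}}{\int(\rho/q)\,\rmd x_{J^c}}\,\rmd x_J
\]
is symmetric in $f$ and $f'$. Last, let $z=\sup q^\eta/q$. Then $\eta+q^\eta\leq(C\eta+z)q$, so~\eqref{eq:q} gives $z\leq\sqrt{C\eta+z}$.
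\end{proof}

\subsection{Proofs related to Section~\ref{sec:interp}}\label{sec:proofs-interp}

Let $E_l$ be the sum of the $D_j$ over the $j\in\mathbb N^p$ with $|j|\leq l$ and at most $k$ nonzero entries. It is an orthogonal projection of $L^2(Q,\rmd x)$. With $m_l=2^l(1+l)^{k-1}$, its kernel satisfies
\begin{equation}\label{eq:El}
|E_l(x,y)|\leq Cm_l,\qquad\int_QE_l(x,y)^2\,\rmd y\leq Cm_l .
\end{equation}
A leaf involves at most $k$ coordinates, so $\Phi-E_l\Phi=\sum_{|j|>l}D_j\Phi$ on $Q$.

Call a leaf small if $\mu(A)\leq4C_0L/n$, and let $G_n^{\rm sm}$ be the part of $G_n$ that comes from small leaves. On the event (T1),
\begin{equation}\label{eq:upper}
G_n\preceq4G+G_n^{\rm sm}\preceq CL\,G .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
The event $\Omega_n$ is the intersection of (T1) with the events of Steps 2 and 3.

\emph{Step 1: lower bounds on $G_n$.} Fix a smooth even function $b$ supported in $[-1,1]$, with $b(0)=1$, $\hat b\geq0$ and $\hat b(0)=0$. Put $b_j(x,y)=b(2^j(x-y))$. For $0<\ell\leq1$, as kernels on $\R$,
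\begin{equation}\label{eq:bessel}
\sum_{j:\,2^{-j}\leq\ell}2^{-j}b_j\preceq\frac C\ell\int_\ell^{2\ell}\!\!\int_\R\1_{[a,a+t)}^{\otimes2}\,\rmd a\,\rmd t .
\end{equation}
Indeed, the Fourier transform of the left-hand side is $O(\min(\ell^2,\omega^{-2}))$, and the average of $4\sin^2(t\omega/2)/\omega^2$ over $t\in[\ell,2\ell]$ is at least $c\min(\ell^2,\omega^{-2})$.

For $\ell=1$, the right-hand side of~\eqref{eq:bessel} is dominated on $[0,1]$ by $C\int\1_I^{\otimes2}\rmd\nu_1$. The weights in $G_n$ are at least one, and a node of the tree is a union of at most $2^d$ leaves. The Cauchy--Schwarz inequality therefore gives, for every set $J'$ of at most $k$ coordinates,
\begin{equation}\label{eq:lower1}
G_n\succeq c\bigotimes_{i\in J'}\int\1_I^{\otimes2}\,\nu_1(\rmd I)\succeq c\bigotimes_{i\in J'}\sum_{j\geq0}2^{-j}b_j .
\end{equation}

Next let $m=d-k+1$. We have
\[
L^{m-1}\sum_{j:\,2^j\geq\sqrt n}2^{-j}b_j\preceq C\int\frac{\1_I^{\otimes2}\,\nu_m(\rmd I)}{|I|+n^{-1/2}} .
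\]
For $m=1$ this was just shown. For $m\geq2$, sum~\eqref{eq:bessel} over the dyadic $\ell\in[n^{-1/2},n^{-1/4}]$. The intervals inside $(0,1)$ are handled by the lower bound in Lemma~\ref{lem:leaves}(i). Those that stick out leave traces of length at most $2n^{-1/4}$ with density $O(L)$, whereas the right-hand side gives such intervals a density at least $cn^{1/4}$.

On (T1), a leaf with first side $I$ has weight at least $c/(|I|+n^{-1/2})$. Using the term $(m,1,\dots,1,0,\dots,0)$ of~\eqref{eq:nu}, we obtain
\begin{equation}\label{eq:lower2}
G_n\succeq cL^{d-k}2^{-l}\sum_{j\in\mathcal S_l}b_{j_1}\otimes\dots\otimes b_{j_k},\qquad\mathcal S_l=\{j\in\mathbb N^k:|j|=l,\ 2^{j_1}\geq\sqrt n\}.
\end{equation}

\emph{Step 2: proof of (i).} Say that $X_{i'}$ blocks $X_i$ at shape $j\in\{0,\dots,l\}$ if $i'\neq i$ and their first two coordinates differ by at most $2^{-j}$ and $2^{j-l}$ respectively. If $X_i$ is not blocked at shape $j$, it forms a block of size one in the Gram matrix of $b_j\otimes b_{l-j}$. So if every point is unblocked at some shape, \eqref{eq:lower1} gives $s_n\bG\succeq c2^{-l}I$. Taking $l$ large proves invertibility.

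Now take $2^l\asymp nL$. The shapes blocked by one point form an interval. A given point blocks a given interval of $t$ shapes with probability at most $C2^{-l-t}$. If $X_i$ is blocked at all shapes, then $\{0,\dots,l\}$ splits into $r\geq1$ intervals blocked by distinct points. This has probability at most
\[
\sum_{r\geq1}\binom l{r-1}(Cn2^{-l})^r2^{-l}=Cn4^{-l}(1+Cn2^{-l})^l=o(1/n).
\]
A union bound over $i$ proves (i).

\emph{Step 3: proof of (ii).} This is the usual argument for least squares recovery from random points, see \citet{KU21}. By~\eqref{eq:El} and Lemma~\ref{lem:leaves}(iii), for $x\in Q$,
\[
|f(x)|\leq C\sqrt{m_l}\,\|f\|_{L^2(Q,\mu)}+C2^{-l/2}l^C\|f\|_G .
\]
With $m_l\asymp n/L^2$, this reads $f(x)^2\leq CnL^{-2}\|f\|_*^2$, where $\|f\|_*^2=\int_Qf^2\rmd\mu+n^{-2}L^C\|f\|_G^2$. Apply (T2) to the functionals $f\mapsto\1_Q(X_i)f(X_i)$ for this norm. With probability tending to one, $\int_Qf^2\rmd\mu\leq\|f\|_n^2+\frac12\|f\|_*^2$ for all $f$. Since $\|f\|_G^2\leq CL\|f\|_{H_n}^2$ by~\eqref{eq:upper}, the first inequality follows. The second follows from the first and (i).

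\emph{Step 4: proof of (iii).} By (i) we may assume $T\leq L^{\gamma+2}$. Choose $2^l\asymp Tn/L^{k-1}$, so that $|\mathcal S_l|\asymp L^{k-1}$. Let $g$ be the average over $\mathcal S_l$ of the products in~\eqref{eq:lower2}. Its Gram matrix is $I+O$, where $O$ has zero diagonal, and $\bG\succeq(c/T)(I+O)$ on $\Omega_n$.

Since $\sum_j\hat b(2^{-j}\omega)$ is bounded, the operator norm of $g$ on $L^2(\mu)$ is at most $C2^{-l}/|\mathcal S_l|\leq C/(nT)$. For $j^1,\dots,j^{2r}\in\mathcal S_l$, the coordinatewise maximum has sum at least $l+\frac12\max_i\|j^i-j^1\|_1$. Expanding the power and using the supports of the $b_j$ gives
\[
n\sup_x\int g(x,y)^{2r}\mu(\rmd y)\leq C_rn2^{-l}|\mathcal S_l|^{1-2r}\leq C_rL^{2-2r}.
\]

Let $r$ be even and $z^2=n^{-1}\E\tr O^{2r}$. The matrix $O$ is four times the average of its blocks $O_{U,U^c}$, padded with zeros, over all subsets $U$. By convexity, it suffices to bound one block. Given $(X_i)_{i\notin U}$, its rows $o_i$ are independent and $\sum_i\E o_i^{\otimes2}\preceq(C/T)(I+O)_{U^c,U^c}$. Apply (T3) to $\sum_io_i^{\otimes2}$, and then in dimension one to $|o_i|^2$ given $X_i$. This gives
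\[
z^2\leq C_r\big(T^{-r}(1+z)+L^{2-2r}\big),\qquad\text{hence}\qquad z^2\leq C_r(T^{-r}+L^{2-2r}).
\]
For large $r$, this is at most $CT^{-12}$. So $O$ has on average at most $CnT^{-12}$ eigenvalues below $-1/2$. Rescaling $T$ by a constant proves (iii).
\end{proof}

The next lemma is a fourth moment version of the multilevel Monte Carlo scheme of \citet{K19}. Let $G_Q$ be the kernel equal to $G$ on $Q\times Q$ and to zero elsewhere.

\begin{lemma}\label{lem:mc}
The kernel $\Gamma^*=(G_Q/s_n)[\sum_{i=1}^n\delta_{X_i}]$ satisfies $\E\int_Q\Gamma^*(x,x)^2\,\rmd x\leq C$.
\end{lemma}

\begin{proof}
Enlarge $L^2(\nu)$ by orthonormal vectors $e_1,\dots,e_n$. With independent random signs $\varsigma_i$, put $\Phi_i=\Phi(X_i)+\sqrt{s_n}\,\varsigma_ie_i$. Take disjoint batches $U_0,\dots,U_{l_*}$ of indices, of sizes $n_l=\lceil C_1m_l\rceil$, with $l_*$ as large as possible. Then $2^{l_*}\asymp n/L^{k-1}$. Define $\hat\Phi_{-1}=0$ and
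\[
\hat\Phi_l(x)=\hat\Phi_{l-1}(x)+\frac1{n_l}\sum_{i\in U_l,\ X_i\in Q}\frac{E_l(x,X_i)}{\rho(X_i)}\big(\Phi_i-\hat\Phi_{l-1}(X_i)\big).
\]
We can write $\hat\Phi_l(x)=\sum_iz_i\Phi_i$ with $z$ supported on the points of $Q$. By~\eqref{eq:variational},
\[
\|\Phi(x)-\hat\Phi_l(x)\|^2=G\langle\delta_x-z\rangle+s_n|z|^2\geq s_n\Gamma^*(x,x).
\]

Let $\alpha_l^4=\E\int_Q\|\Phi-\hat\Phi_l\|^4\rmd x$. Since $E_l\hat\Phi_{l-1}=\hat\Phi_{l-1}$, the conditional mean of $\hat\Phi_l$ given the earlier batches is $E_l\Phi$. Applying (T5) in each coordinate, and then Lemma~\ref{lem:leaves}(iii), gives $\|\Phi-E_l\Phi\|_{L^4(Q)}^2\leq C2^{-l}(1+l)^{d-1}$.

Independent centered vectors satisfy $\E\|\sum_iZ_i\|^4\leq3(\sum_i\E\|Z_i\|^2)^2+\sum_i\E\|Z_i\|^4$. Together with~\eqref{eq:El} and Jensen's inequality, this yields
\[
\E\int_Q\|\hat\Phi_l-E_l\Phi\|^4\,\rmd x\leq C\Big(\frac{m_l^2}{n_l^2}+\frac{m_l^3}{n_l^3}\Big)(\alpha_{l-1}^4+s_n^2).
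\]
For large $C_1$ we get $\alpha_l\leq C(2^{-l}(1+l)^{d-1})^{1/2}+\frac12\alpha_{l-1}+\sqrt{s_n}$. Iterating gives $\alpha_{l_*}^2\leq C2^{-l_*}L^{d-1}+Cs_n\leq Cs_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridgeless}]
Let $\Gamma=(G_n/s_n)[\sum_{i=1}^n\delta_{X_i}]$ and $R=G_n^{\rm sm}/s_n$, viewed as operators on $L^2(Q,\mu)$. In this proof, expectations are restricted to $\Omega_n$.

\emph{Step 1: small leaves.} By Lemma~\ref{lem:leaves}(ii) and because $k\geq2$,
\[
n\,\nu(A\ni x,\ A\text{ small})\leq CL^d/n\leq Cs_n,\qquad x\in Q .
\]
Hence $R(x,x)\leq C$ on $Q$. The Cauchy--Schwarz inequality in each leaf shows that $R$ has operator norm at most $CL/n$, and that $R\langle z\rangle\leq C|z|^2$ for $z$ supported on the sample points in $Q$. Since $\E[n/(n(A)\vee1)]\leq2/\mu(A)$, a dyadic summation in Lemma~\ref{lem:leaves}(ii) also gives $\E\tr R\leq CL^{d-1}/(ns_n)\leq C/L$.

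Restrict the minimum in~\eqref{eq:variational} to such $z$, and use~\eqref{eq:upper}. We obtain
\begin{equation}\label{eq:Gamma}
\Gamma\preceq C\Gamma^*+2R\quad\text{on }Q,\qquad\text{so that}\qquad\E\int_Q\Gamma(x,x)^2\,\mu(\rmd x)\leq C .
\end{equation}

\emph{Step 2: the top eigenvalues of $\Gamma$.} Let $\Sigma_N$ denote the sum of the $N$ largest eigenvalues of an operator. We claim that, for any random $N\leq n$ with $\E N\leq un$ and $u\leq1$,
\begin{equation}\label{eq:kyfan}
\E\Sigma_N(\Gamma)\leq Cu^{1/6}.
\end{equation}
First, $\E\Sigma_N(R)\leq C\min(1/L,uL)\leq C\sqrt u$.

Next, add two independent points $X_0,X_{-1}$. Let $M$ be the inverse of $I$ plus the Gram matrix of $G_Q/s_n$ on the $n+2$ points. Since $\|M\|\leq1$, exchangeability gives $\E M_{0,-1}^2\leq1/n$. The block of $M$ on the two new points is the inverse of $I$ plus their Gram matrix for $\Gamma^*$. Therefore
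\[
\E\iint\frac{\Gamma^*(x,y)^2\,\mu(\rmd x)\mu(\rmd y)}{(1+\Gamma^*(x,x))^2(1+\Gamma^*(y,y))^2}\leq\frac1n .
\]
Split $Q$ according to whether $\Gamma^*(x,x)\leq T$, where $T\geq1$. On the first part, bound $\Sigma_N$ by $\sqrt N$ times the Hilbert--Schmidt norm. On the second part, bound it by the trace and use Lemma~\ref{lem:mc}. This gives $\E\Sigma_N(\Gamma^*)\leq C(T^2\sqrt u+1/T)$. The choice $T=u^{-1/6}$ proves~\eqref{eq:kyfan}.

\emph{Step 3: conclusion.} Let $y_i$ be orthonormal eigenvectors of $\bG$, with eigenvalues $\kappa_i$. The functions $f_i=\Pi y_i/\sqrt{1+1/\kappa_i}$ are orthonormal in the Hilbert space of $\Gamma$, so $\sum_if_i^{\otimes2}\preceq\Gamma$. Moreover,
\[
|w(x)-w^\eta(x)|^2=\sum_i\Big(\frac\eta{\eta+\kappa_i}\Big)^2\Big(1+\frac1{\kappa_i}\Big)f_i(x)^2 .
\]
Integrate over $Q$ and take expectations. The eigenvalues above $1/T$ contribute at most $C\eta^2T^3$. By~\eqref{eq:kyfan} and Proposition~\ref{prop:apriori}(iii), those in $(1/(2T'),1/T']$ contribute at most $CT'\cdot T'^{-2}$. Summing over $T'=T,2T,\dots$ gives the bound $C(\eta^2T^3+1/T)$, which proves the first claim.

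For $\eta\leq1$, formula~\eqref{eq:variational} gives $\eta|w^\eta(x)|^2\leq\Gamma(x,x)$. The right-hand side is bounded in $L^2$ by~\eqref{eq:Gamma}. Together with the first claim, this gives uniform integrability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
All integrals, operator products and Hilbert--Schmidt norms $\|\cdot\|_2$ refer to $\tilde\mu$. For $0\leq m\leq n$, let
\begin{gather*}
\Gamma_m=g\Big[\sum_{i=1}^m\frac{\delta_{X_i}}{\tilde\eta(X_i)}+(n-m)\theta\tilde\mu\Big],\\
A_m=\int(\Gamma_m(x,x)-\tilde q(x))^2,\qquad S_m=n\iint\Gamma_m(x,y)^4 .
\end{gather*}
Every kernel $\Gamma\preceq g$ satisfies
\[
|\Gamma(x,y)|\leq C,\qquad\|\Gamma\|_{\rm op}\leq\frac Cn,\qquad\int\Gamma(x,\cdot)^2\leq\|\Gamma\|_{\rm op}\Gamma(x,x)\leq\frac Cn .
\]
In particular $A_m,S_m\leq C$.

Write $\Gamma=\Gamma_m$, $X=X_{m+1}$ and $\theta_m(x)=1/(\tilde\eta(x)+\Gamma(x,x))$. We first add the observation at $X$, and then remove the precision $\theta\tilde\mu$. By~\eqref{eq:resolvent},
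\[
\Gamma_{m+1}=\Gamma-U+V,\qquad U=\theta_m(X)\,\Gamma(\cdot,X)^{\otimes2},\qquad V=(\Gamma-U)\,\theta\,\Gamma_{m+1}.
\]
We have $\|U\|_2\leq C/n$ and $|V(x,y)|\leq C/n$. The difference $V-\Gamma\theta\Gamma=\Gamma\theta(V-U)-U\theta\Gamma_{m+1}$ has Hilbert--Schmidt norm $O(n^{-2})$, and its diagonal has $L^1$ norm $O(n^{-3/2})$. Up to this error, the conditional mean of the increment given $X_1,\dots,X_m$ is
\[
\mathcal D=\Gamma(\theta-\theta_m)\Gamma,\qquad\text{where}\quad\int(\theta-\theta_m)^2\leq CA_m .
\]

Let $W(x,y)=\Gamma(x,y)^2$. Then $\|W\|_{\rm op}\leq C/n$ by Schur's test, and $\|W\|_2^2=S_m/n$. The diagonal of $\mathcal D$ is $W(\theta-\theta_m)$, and $\|\mathcal D\|_2\leq Cn^{-3/2}\sqrt{A_m}$. The first order terms in the increments of $A_m$ and $S_m$ are thus controlled by
\begin{gather*}
\int|\Gamma(x,x)-\tilde q(x)|\,|\mathcal D(x,x)|\leq\frac Cn A_m,\\
n\iint|\Gamma(x,y)|^3|\mathcal D(x,y)|\leq Cn\|W\|_2\|\mathcal D\|_2\leq\frac Cn\sqrt{S_mA_m},
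\end{gather*}
plus $O(n^{-3/2})$ for the error.

Among the higher order terms, those coming from $V$ are $O(n^{-2})$. For those coming from $U$, with $\E_m$ the conditional expectation,
\begin{gather*}
\E_m\int U(x,x)^2\leq\frac CnS_m,\qquad n\,\E_m\iint\Gamma(x,y)^2U(x,y)^2\leq Cn\tr W^3\leq\frac CnS_m,\\
n\,\E_m\iint U(x,y)^4\leq Cn\int\Big(\int\Gamma(\cdot,z)^4\Big)^2\tilde\mu(\rmd z)\leq\frac CnS_m .
\end{gather*}
Altogether,
\[
\E[A_{m+1}+S_{m+1}]\leq(1+C/n)\,\E[A_m+S_m]+Cn^{-3/2}.
\]
Since $A_0+S_0\to0$, it follows that $\max_{m\leq n}\E[A_m+S_m]\to0$.

Schur's formula gives $M_{00}=\theta_n(X_0)$, which proves the first claim. Let $\Gamma'$ be $g$ conditioned on $X_1,\dots,X_{n-1}$ alone. By~\eqref{eq:resolvent}, it is uniformly within $C/n$ of $\Gamma_{n-1}$. Schur's formula for the indices $0$ and $n$ gives $|M_{0n}|\leq C|\Gamma'(X_0,X_n)|$. Hence $\E\sum_{i\geq1}M_{0i}^4\leq C\E S_{n-1}+Cn^{-3}\to0$.
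\end{proof}

To pass from the model to the tree kernel we need a stability property. For positive definite matrices of size $N$, write $B\sim_\delta B'$ if $e^{-\delta}B'\leq B\leq e^\delta B'$ as quadratic forms on a subspace of codimension at most $\delta N$.

\begin{lemma}\label{lem:stability}
If $B,B'\succeq cI$ and $B\sim_\delta B'$ with $\delta\leq1$, then $\|B^{-1}-B'^{-1}\|_2^2\leq C\delta N$, where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
By the minimax principle, all but $2\delta N$ eigenvalues of $B'^{1/2}B^{-1}B'^{1/2}$ lie in $[e^{-\delta},e^\delta]$. So all but $2\delta N$ singular values of $B^{-1}-B'^{-1}$ are at most $2\delta/c$. The others are at most $1/c$.
\end{proof}

When the pair $(B,B')$ is random and exchangeable in the indices, the lemma controls the mean squared difference between the first columns of the inverses. Note also that a positive semidefinite matrix of trace $o(N)$ is $o(1)$ on a subspace of codimension $o(N)$. Hence the Gram matrix of a negligible kernel, divided by $s_n$, has the latter property in probability.

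\begin{lemma}\label{lem:population}
Let $\eta$ be continuous and positive on $[0,1]^p$. Let $M$ be the inverse of
\[
B=\big(G(X_i,X_j)/s_n+\eta(X_i)\1_{i=j}\big)_{0\leq i,j\leq n}.
\]
Then $1/M_{00}\to(\eta+q^\eta)(X_0)$ and $\max_{i\geq1}|M_{0i}|\to0$ in probability.
\end{lemma}

\begin{proof}
Put $\theta=1/(\eta+q^\eta)$ and fix a small $\delta>0$. We choose $Q$ and then $h$, both depending on $\delta$.

Let $\mu_h$ be obtained from $\mu$ by averaging the density over each cube of the grid of $Q$. On each cube, let $\theta_h$ be the value of $\theta$ at the center. The functions $e_{J,S,\omega}$ that do not vanish on a given cube are distinct characters of that cube. So they are orthogonal for $\theta_h\mu_h$, with squared norms $\Theta_{J,S}=\int_Q\1_S(x_J)\theta_h\,\rmd\mu_h$. Hence, for $u>0$,
\begin{equation}\label{eq:diagonal}
(G^h/s_n)[un\theta_h\mu_h]=\sum_{J,S,\omega}\frac{\lambda_{J,S,\omega}}{s_n+un\Theta_{J,S}\lambda_{J,S,\omega}}\,e_{J,S,\omega}^{\otimes2}.
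\end{equation}
For $u=1$, Proposition~\ref{prop:weyl} shows that the diagonal converges uniformly on $Q$ to
\[
q_h(x)=\sum_{J,S}\1_S(x_J)\,a_J(x_S)(\Theta_{J,S}/h^k)^{-1/2}.
\]
As $h\to0$, this tends uniformly on $Q$ to $\sum_Ja_J(\int\1_Q\theta\rho\,\rmd x_{J^c})^{-1/2}$. By Proposition~\ref{prop:fixed}, $\theta\leq Ca_J^{-2}\leq C\int\theta\rho\,\rmd x_{J^c}$, with $C$ independent of $Q$. So the factor $\1_Q$ causes a relative error $O(\delta_0)$.

We may therefore choose $Q$ and $h$ such that:
\begin{itemize}
\item $q_h/q^\eta$ and $\theta_h/\theta$ lie within $\delta/4$ of one on $Q$;
\item $\mu(Q^c)\leq\delta$, and $\mu_h$ is within $\delta$ of $\mu$ in total variation;
\item the conclusion of Proposition~\ref{prop:model} holds.
\end{itemize}
On $Q$, define $\eta_h=1/((1-\delta)\theta_h)-q_h$. Then $\eta\leq\eta_h\leq\eta+3\delta(\eta+q^\eta)$. Outside $Q$, put $\eta_h=\eta$ and $q_h=0$.

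Let $g$ be the kernel~\eqref{eq:diagonal} with $u=\delta$. It has a bounded diagonal and operator norm $O(1/n)$. Conditioning it on the precision $n\mu_h/(\eta_h+q_h)$ gives~\eqref{eq:diagonal} with $u=1$. By Proposition~\ref{prop:weyl}, the hypotheses of Proposition~\ref{prop:flow} hold for $(\mu_h,\eta_h,q_h)$. Take independent pairs $(X_i,X_i')$, where $X_i'$ has law $\mu_h$ and $\P(X_i\neq X_i')\leq\delta$. Let $B'=(g(X_i',X_j')+\eta_h(X_i')\1_{i=j})$. The first column of $B'^{-1}$ then has diagonal entry $1/(\eta_h+q_h)(X_0')+o(1)$, and its other entries are uniformly $o(1)$, in probability.

We compare $B$ with $B'$ on the vectors satisfying three sets of linear conditions.
\begin{itemize}
\item They are supported on the indices with $X_i=X_i'\in Q$ and $\eta_h(X_i)\leq(1+\sqrt\delta)\eta(X_i)$. The limiting proportion of excluded indices tends to zero with $\delta$.
\item They lie in a subspace of codimension $o(n)$ on which the Gram matrix of $R/s_n$ is $o(1)$, where $R$ comes from Proposition~\ref{prop:model}.
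\item They annihilate the $e_{J,S,\omega}$ with $n\Theta_{J,S}\lambda_{J,S,\omega}\geq\delta^{-1/2}s_n$. By Proposition~\ref{prop:weyl}, there are $(\frac2\pi\delta^{1/4}\int_Qq_h\theta_h\,\rmd\mu_h+o(1))n\leq\delta^{1/4}n$ of them.
\end{itemize}
For the remaining frequencies, the coefficients of $G^h/s_n$ and $g$ differ by a factor at most $1+\sqrt\delta$. Hence $B\sim_{\delta'}B'$ with probability tending to one, where $\delta'\to0$ as $\delta\to0$. Both matrices dominate $(\min\eta)I$. We conclude by Lemma~\ref{lem:stability} and exchangeability, letting $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
All functions are evaluated at $X_0$, and convergence is in probability.

\emph{Step 1: the population kernel.} In the setting of Lemma~\ref{lem:population},
\[
\frac1{M_{00}}-\eta(X_0)=\min_z\Big\{s_n^{-1}G\langle\delta_{X_0}-z\rangle+\sum_{i=1}^n\eta(X_i)z_i^2\Big\},
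\]
and the minimizer is $\tilde w_i^\eta=-M_{0i}/M_{00}$. So $\max_i|\tilde w_i^\eta|\to0$. The minimum is concave in $\eta$ and converges to $q^\eta$, which is differentiable. Comparing derivatives with difference quotients, we get
\begin{equation}\label{eq:derivative}
\sum_if(X_i)(\tilde w_i^\eta)^2\to\cV^\eta f\qquad\text{for continuous }f .
\end{equation}
For constant $\eta$ and measurable $f$, exchangeability and $\|M\|\leq1/\eta$ give
\begin{equation}\label{eq:column}
\E\sum_i|f(X_i)|M_{0i}^2\leq\eta^{-2}\int|f|\,\rmd\mu .
\end{equation}

\emph{Step 2: the sample kernel.} From now on $\eta>0$ is constant. Let $n'(A)$ count the points $X_0,\dots,X_n$ in $A$. Only leaves with $n'(A)\geq1$ matter. Their weights in $G$ and in $G_n$ both lie between
\[
\omega^-(A)=\min\Big(\frac1{\mu(A)},\frac n{n'(A)}\Big)\quad\text{and}\quad\omega^+(A)=\max\Big(\frac1{\mu(A)},\frac n{(n'(A)-1)\vee1}\Big).
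\]
These weights define exchangeable matrices $B^-\preceq B\preceq B^+$.

Call $A$ bad if $\omega^+(A)>e^\delta\omega^-(A)$. By Chernoff's bound, this has probability at most $C_\delta e^{-c_\delta n|A|}$, also conditionally on $X_0\in A$. Since $n'\omega^+\leq n'/\mu+2n$, the bad leaves contribute to $B^+$ an expected trace of at most
\[
\frac{C_\delta n}{s_n}\int e^{-c_\delta n|A|}\,\nu(\rmd A)\leq\frac{C_\delta L^{d-1}}{s_n}=C_\delta nL^{1-k}=o(n).
\]
Here we used that $|A|$ is a product of $d$ independent uniform variables under $2^{-d}\nu$. So $B^+\sim_{2\delta}B^-$ with probability tending to one, for every $\delta$.

By Lemmas~\ref{lem:stability} and~\ref{lem:population}, the minimum in Step 1 converges to $q^\eta$ for both weights $\omega^\pm$, and hence also for $G_n$. The objective with weights $\omega^-$ exceeds its minimum by at least $\eta$ times the squared distance to its minimizer. At both $w^\eta$ and $\tilde w^\eta$, it is at most the minimum with weights $\omega^+$. Therefore $|w^\eta-\tilde w^\eta|\to0$. By the resolvent identity, the minima for $G_n$ at two ridges differ by $(\eta-\eta')\,w^\eta\cdot w^{\eta'}$. So
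\begin{equation}\label{eq:two-ridges}
w^\eta\cdot w^{\eta'}\to\frac{q^\eta-q^{\eta'}}{\eta-\eta'},\qquad\eta\neq\eta' .
\end{equation}

\emph{Step 3: removing the ridge.} Since $Q$ is arbitrary, Proposition~\ref{prop:ridgeless} shows that $|w|$ is tight, and that $|w-w^\eta|\to0$ as $n\to\infty$ and then $\eta\to0$. For continuous $f$ with $0\leq f\leq\sup\sigma^2$, the difference $\sum_i\sigma^2(X_i)w_i^2-\cV^0\sigma^2$ equals
\begin{multline*}
\sum_i\sigma^2(X_i)\big(w_i^2-(\tilde w_i^\eta)^2\big)+(\cV^\eta-\cV^0)f+\sum_i(\sigma^2-f)(X_i)(\tilde w_i^\eta)^2\\
+\cV^0(f-\sigma^2)+\Big(\sum_if(X_i)(\tilde w_i^\eta)^2-\cV^\eta f\Big).
\end{multline*}
The first two terms are small for small $\eta$, uniformly in $f$. The next two are then small if $f$ is close to $\sigma^2$ in $L^1(\mu)$, by~\eqref{eq:column} and the invariance of $\mu$ under $\cP$. The last tends to zero by~\eqref{eq:derivative}. This proves the last claim of the proposition. In the same way, $|w|^2\to\cV^01$ and $\max_i|w_i|\to0$.

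\emph{Step 4: spectral measures.} Let $\pi^n$ be the spectral measure of $\bG$ at the vector $w$. Put $\psi_\eta(\kappa)=\kappa/(\kappa+\eta)$ and $\psi_0=1$, so that $\psi_\eta(\bG)w=w^\eta$. Letting $\eta'\to0$ in~\eqref{eq:two-ridges} gives
\[
\int\psi_\eta\,\rmd\pi^n\to\frac{q^\eta-q}\eta\quad(\eta>0),\qquad\int\psi_0\,\rmd\pi^n\to\cV^01 .
\]
The $\psi_\eta$ with rational $\eta\geq0$ span a dense subspace of $C([0,\infty])$. So $\pi^n$ converges weakly to a measure $\pi_{X_0}$ on $[0,\infty]$ with these integrals. It has no atom at $0$, because $(q^\eta-q)/\eta\to\cV^01$ as $\eta\to0$. It has no atom at $\infty$, because $q^\eta=o(\eta)$ as $\eta\to\infty$. Finally, the claim on the largest coordinate holds for each $\psi_\eta$. It extends to all continuous $\psi$ by density and the tightness of $|w|$.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:boost} and proofs of the main results}\label{sec:proofs-boost}

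\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Define $\cK r=\int T_\xi r\,P_0(\rmd\xi)=n^{-1}\sum_iG_n(\cdot,X_i)r_i$. This is a positive operator on $H_n$. On the sample it acts as $\bG/t_n^*$, an average of orthogonal projections. Equation~\eqref{eq:ode} reads
\[
\frac{\rmd}{\rmd t}\hat F_t=\cK r_t+e_t,\qquad e_t=\int T_\xi r_t\,(\phi_{r_t}(\xi)-1)\,P_0(\rmd\xi).
\]
We work on $\Omega_n\cap\{\|Y\|_n^2\leq\E Y^2+1\}$, where $\cK\succeq c/(n^2L)$ on the sample. Let
\[
[r]=\sup_A\mu_n(A)^{1/2}|\bar r(A)|\leq\|r\|_n,\qquad y(t)=[r_t],\qquad b(t)=\int\|T_\xi r_t\|_n^2\,P_0(\rmd\xi),
\]
where the supremum is over all boxes. Note that $b(t)=\langle r_t,\cK r_t\rangle_n$.

\emph{Step 1: energy estimates.} We have $\frac{\rmd}{\rmd t}\|r_t\|_n^2=-2\int\|T_\xi r_t\|_n^2\phi_{r_t}\rmd P_0$. So $\|r_t\|_n$ and all scores stay bounded, and $c\leq\phi_{r_t}\leq C$. It follows that $\frac{\rmd}{\rmd t}\|r_t\|_n^2\leq-cb$ and $\frac{\rmd}{\rmd t}\|r_t\|_n\leq-c\sqrt b/(n\sqrt L)$. Hence
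\begin{equation}\label{eq:energy}
\int_0^\infty b\,\rmd t\leq C,\qquad\int_0^\infty\sqrt b\,\rmd t\leq Cn\sqrt L .
\end{equation}
The same computation, with constants depending on the sample, shows that $r_t$ decays exponentially whenever $\bG$ is invertible. This proves the first claim.

\emph{Step 2: the nonlinear term.} Every score is at most $2y^2$. By~\eqref{eq:density},
\[
|\phi_{r_t}(\xi)-1|\leq C\,\E\sum_{v,i}\Delta_v^i\leq Cy^2 .
\]
Under $P_0$, each $\Delta_v^i$ has the law of $\Delta_v^1$, and $\sum_v\Delta_v^1\leq\|T_\xi r_t\|_n^2$. So $\int|\phi_{r_t}-1|\,\rmd P_0\leq Cb$. Also $\|T_\xi r_t\|_n\leq2^{d/2}y$. For a finitely supported signed measure $u$, the Cauchy--Schwarz inequality gives
\[
\Big|\int e_t\,\rmd u\Big|\leq Cy^2\int|\bar r_t(A)|\,|u(A)|\,\nu(\rmd A)\leq Cy^2\sqrt b\,\sqrt{G_n\langle u\rangle}.
\]
Therefore
\begin{equation}\label{eq:e}
\|e_t\|_n\leq Cy(t)b(t),\qquad\|e_t\|_{H_n}\leq Cy(t)^2\sqrt{b(t)} .
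\end{equation}
Since $\langle f,\cK^{-1}f\rangle_n\leq\|f\|_{H_n}^2$, we also have the smoothing estimate
\begin{equation}\label{eq:smoothing}
\|e^{-t\cK}f\|_n\leq t^{-1/2}\|f\|_{H_n}.
\end{equation}

\emph{Step 3: the linear term.} A smooth function $f$ of $x_J$ can be written as
\[
f(x)=\sum_{J'\subset J}(-1)^{|J'|}\int\1_{\{x_{J'}<z\}}\,\partial_{J'}f(z,1)\,\rmd z,
\]
where the coordinates outside $J'$ are set to one. By~\eqref{eq:lower1}, $\|f\|_{H_n}\leq C\|f\|_{C^k}$. Truncating the cosine series of the $F_J$ thus gives $\alpha\in(0,\frac14)$ and deterministic functions $f_l$ with
\[
\|f_l\|_{H_n}\leq C2^l,\qquad\|F^*-f_l\|_{L^2(\mu)}\leq C2^{-8\alpha l}.
\]
By Markov's inequality, $\sup_l2^{4\alpha l}\|F^*-f_l\|_n=O_\P(1)$. Taking $2^l\asymp(1+t)^{1/4}$ in~\eqref{eq:smoothing} gives $\|e^{-t\cK}F^*\|_n\leq O_\P(1)(1+t)^{-\alpha}$, uniformly in $t$.

For a fixed time and box, the quantity in the supremum defining $[e^{-t\cK}\boldsymbol\epsilon]$ is conditionally sub-Gaussian with variance $O(1/n)$. Boxes have at most $(n+1)^{2p}$ traces on the sample. The map $t\mapsto e^{-t\cK}$ is $1$-Lipschitz, and it is exponentially small for $t\geq n^3$. A union bound over the boxes and over a time grid of step $1/n$ gives $\sup_t[e^{-t\cK}\boldsymbol\epsilon]=O_\P(n^{-1/4})$.

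Constants are damped by $e^{-t}$. With $W(t)=\min(1+t,n)^\alpha$, we conclude that
\[
\sup_tW(t)\,[e^{-t\cK}r_0]=O_\P(1).
\]

\emph{Step 4: decay of the scores.} Let $z(t)=\sup_{s\leq t}W(s)y(s)$. Start from Duhamel's formula
\[
r_t=e^{-t\cK}r_0-\int_0^te^{-(t-s)\cK}e_s\,\rmd s,
\]
and split the integral at $\delta t$, where $\delta\leq1/2$. Note that $W(t)/W(s)\leq(t/s)^\alpha$ for $s\leq t$. By~\eqref{eq:energy}--\eqref{eq:smoothing} and $y\leq C$, the first part has empirical norm at most
\[
\frac C{\sqrt t}\int_0^{\delta t}y^2\sqrt b\,\rmd s\leq\frac C{\sqrt t}\Big(\int_0^{\delta t}y^2\,\rmd s\Big)^{1/2}\leq C\delta^{1/2-\alpha}\,\frac{z(t)}{W(t)} .
\]
The second part has empirical norm at most
\[
C\int_{\delta t}^tyb\,\rmd s\leq\frac{C\delta^{-\alpha}}{W(t)}\int_0^tbz\,\rmd s .
\]
For a small fixed $\delta$, we obtain $z(t)\leq O_\P(1)+\frac12z(t)+C\int_0^tbz\,\rmd s$. Since $\int b\leq C$, Gr\"onwall's lemma gives $\sup_tz(t)=O_\P(1)$. Inserting this in the same two bounds, and using Step 3, yields
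\begin{equation}\label{eq:residual}
\sup_tW(t)\,\|r_t-e^{-t\cK}\boldsymbol\epsilon\|_n=O_\P(1).
\end{equation}
Splitting at time $n$ and using~\eqref{eq:energy} and~\eqref{eq:e} also gives
\begin{equation}\label{eq:total}
\int_0^\infty\|e_t\|_{H_n}\,\rmd t=O_\P\big(\sqrt n+n^{1-2\alpha}\sqrt L\big).
\end{equation}

\emph{Step 5: conclusion.} Let $f=f_l$ with $2^l\asymp\sqrt n$, and put
\[
R_t=\hat F_t-f-\Pi(I-e^{-t\cK})(Y-f).
\]
Then $R_t'=-\cK R_t+e_t$ and $R_0=\bar Y-f$. By~\eqref{eq:total}, $\sup_t\|R_t\|_{H_n}=O_\P(n^{1-2\alpha}\sqrt L)$. On the sample, $R_t=e^{-t\cK}\boldsymbol\epsilon-r_t+e^{-t\cK}(F^*-f)$, so $\|R_{t_n}\|_n\to0$ by~\eqref{eq:residual}. Proposition~\ref{prop:apriori}(ii) now gives $R_{t_n}\to0$ in $L^2(Q,\mu)$.

The function in the statement equals
\[
R_{t_n}+(f-F^*)+\Pi(I-e^{-t_n\cK})(F^*-f).
\]
By Proposition~\ref{prop:apriori}(ii) again, the last two terms have norm $O_\P(L^Cn^{-2\alpha})$. All bounds are uniform in time, so they also cover $t_n=\infty$.
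\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Put $\tau_n=t_n/t_n^*$, $u(x)=(I-e^{-\tau_n\bG})w(x)$ and $V_n(x)=\sum_i\sigma^2(X_i)u_i(x)^2$. By Proposition~\ref{prop:linear}, we may replace $\hat F_{t_n}-F^*$ by $u\cdot\boldsymbol\epsilon$. We claim that
\begin{equation}\label{eq:lindeberg}
V_n(X_0)\to v_\tau(X_0),\qquad\max_i|u_i(X_0)|\to0\qquad\text{in probability.}
\end{equation}
For $0<\tau<\infty$, this is Proposition~\ref{prop:weights}, since $e^{-\tau_n\kappa}\to e^{-\tau\kappa}$ uniformly. For $\tau=0$, bound $|u|$ by $|(I-e^{-\tau'\bG})w|$ with $\tau'$ small. For $\tau=\infty$, bound $|u-w|$ by $|e^{-\tau'\bG}w|$ with $\tau'$ large. In both cases the bound has a small limit, because $\pi_x$ is a finite measure on $(0,\infty)$. This proves~\eqref{eq:lindeberg}.

Let $U=\int_Qu(x)^{\otimes2}\mu(\rmd x)$. On $\Omega_n$, Proposition~\ref{prop:apriori}(ii) gives $\|U\|_{\rm op}\leq L^C/n$, so $\tr U^2\to0$. Given the design, $\int_Q(u\cdot\boldsymbol\epsilon)^2\rmd\mu$ has mean $\int_QV_n\,\rmd\mu$ and variance at most $C\tr U^2$. Since $V_n\leq C|w|^2$, Proposition~\ref{prop:ridgeless} and~\eqref{eq:lindeberg} give $\int_QV_n\,\rmd\mu\to\int_Qv_\tau\,\rmd\mu$. The same argument applies to every compact subset of the cube $Q$, which proves (ii).

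For (i), take two independent test pairs with covariates $X_0$ and $X_0'$. The conditional covariance of $u(x)\cdot\boldsymbol\epsilon$ and $u(x')\cdot\boldsymbol\epsilon$ has mean square at most $C\tr U^2$ on $Q\times Q$. As $Q$ is arbitrary, it tends to zero in probability at $(X_0,X_0')$. By~\eqref{eq:lindeberg}, the tightness of $|u|$ and Lyapunov's theorem, the two variables are asymptotically independent centered Gaussians, conditionally on the design and the test pairs. Their variances are $v_\tau(X_0)$ and $v_\tau(X_0')$.

Let $f$ be bounded and continuous. It follows that the mean of $\E[f(X,Y,\hat F_{t_n}(X))\mid\text{sample}]$ converges to the integral of $f$ under the limit law, and that its variance tends to zero. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(i) If $d\geq p$, there is a single set $J$ and $\cP$ is the identity. So $v_\infty=\sigma^2$. Equation~\eqref{eq:q} becomes $(q^\eta)^2=q\,(\eta+q^\eta)$. Hence
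\[
\frac{q^\eta-q}\eta=\frac{\sqrt{1+4\eta/q}-1}{2\eta/q}=\frac1{2\pi}\int_0^4\frac1{1+\eta u/q}\sqrt{\frac{4-u}u}\,\rmd u .
\]
By~\eqref{eq:pi}, $\pi_x$ is the image of the Marchenko--Pastur law under $u\mapsto q(x)/u$.

(ii) Let $(Z_l)$ be the stationary Markov chain with law $\mu$ and transition operator $\cP$. By reversibility,
\[
\frac1{\sigma^2}\int v_\infty\,\rmd\mu=\sum_{l\geq1}2^{-l}\,\E\,\frac12\Big(\frac{q(Z_0)}{q(Z_l)}+\frac{q(Z_l)}{q(Z_0)}\Big)\geq1 .
\]
Equality would force $q(Z_0)=q(Z_1)$ almost surely. Then $q$ would depend only on $x_J$, for every $J$. Since $d<p$, it would be constant, which contradicts~\eqref{eq:aJ-order}.

For the last claim, we build a chain of ever rarer and denser boxes, each of which passes its noise on to the previous one.

\emph{The design.} Fix an integer $R$ and a small $\delta$. Below, constants may depend on $R$, $p$ and $d$, but not on $\delta$. Let $J_l=\{1,3,\dots,d+1\}$ for even $l$ and $J_l=\{2,3,\dots,d+1\}$ for odd $l$. Choose closed boxes $B_0,\dots,B_R\subset[\frac14,\frac34]^p$ as follows.
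\begin{itemize}
\item In the directions of $J_0$, the sides of $B_0$ have length $1/8$.
\item For $l\geq1$, in the directions of $J_l$, the box $B_l$ has the same sides as $B_{l-1}$.
\item In the directions outside $J_l$, the sides of $B_l$ have length $\delta^{3l+3}$ and are disjoint from all earlier sides.
\end{itemize}
The projection of $B_l$ on the coordinates $J$ then has volume $V_{l,J}\asymp\delta^{3l}$ if $J=J_l$, and $V_{l,J}\leq\delta^{3l+3}$ otherwise. Its projection on $J_l$ equals that of $B_{l-1}$ and is disjoint from those of the other boxes.

Put mass $\delta^l/2$ uniformly on $B_l$. Put mass $1/4$ uniformly on the $2^p$ corner cubes of side $1/8$. Outside its support, modify this step function into a continuous positive function with the same maximum, at most $\delta'$ beyond distance $\delta'$ from the support. Normalize it to obtain $\rho$. For small $\delta'$ we have $\mu(B_0)\geq1/2$, and~\eqref{eq:aJ-simple} gives $a_J\asymp1$ on the boxes.

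Since $q\geq q_J$, Equation~\eqref{eq:q} gives $q_J\geq a_J^2/\max\rho\geq c/\max\rho$ everywhere. We can therefore choose $\delta'$ so small that, whenever $x_J$ lies in the projection of a box, the part of $\int(\rho/q)\,\rmd x_{J^c}$ outside the boxes is at most $\delta$.

\emph{The solution $q$.} Let $M_l=\max_{B_l}q$. Keeping only $B_l$ in~\eqref{eq:q} gives $q_J^2\leq CM_lV_{l,J}\delta^{-l}$ on $B_l$. Hence $M_l\leq C\delta^{2l}$, and $q_J\leq C\delta^{2l+1}$ on $B_l$ for $J\neq J_l$.

We show by induction that $q_{J_l}\geq c\delta^{2l}$ on $B_l$. Write $q_{J_l}=z\delta^{2l}$ at a point of $B_l$, and consider $\int(\rho/q)\,\rmd x_{J_l^c}$, which is of order $z^{-2}\delta^{-4l}$. The box $B_l$ contributes at most $Cz^{-1}\delta^{-4l}$. By the induction hypothesis, everything else contributes at most $C\delta^{1-4l}$. So $z^{-2}\leq C(z^{-1}+\delta)$, and $z\geq c$.

It follows that $q_{J_l}/q=1-O(\delta)$ on $B_l$. It also follows that $B_l$ carries a fraction $1-O(\delta)$ of that integral.

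\emph{The variance.} Let $u_l=\min_{B_l}v_\infty/\sigma^2$. At a point of $B_l$ with $l<R$, keep only the terms $J_l$ and $J_{l+1}$ in~\eqref{eq:V-equation}. This gives
\[
u_l\geq\frac{1-O(\delta)}2\big((1+u_l)+(1+u_{l+1})\big),\qquad\text{so}\qquad u_l\geq(1-O(\delta))(2+u_{l+1}).
\]
For small $\delta$ we obtain $u_0\geq R$. Hence $\int_{B_0}v_\infty\,\rmd\mu\geq R\sigma^2/2$, and $R$ is arbitrary.
\end{proof}

\end{document}
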